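# A shorter route to the count-min guarantee: one event, bounded twice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the point query theorem for the count-min sketch of Cormode and Muthukrishnan. The hypotheses and constants are the original ones: a non-negative vector, and $\lceil\ln(1/\delta)\rceil$ independent rows of width $\lceil e/\varepsilon\rceil$ with pairwise independent hashing. The proof draws one random item per row and bounds, from above and from below, the probability that all of them collide with the query. It computes no expectation, invokes no tail inequality, and has no separate amplification stage. The same argument recovers the original bounds for signed point queries, and for inner products and range sums of non-negative vectors.

## 1. Introduction

Let $\boldsymbol a=[a_1,\ldots,a_n]$ be a non-negative vector built up by a stream of updates. The count-min (CM) sketch summarizes it in $d=\lceil\ln(1/\delta)\rceil$ rows of $w=\lceil e/\varepsilon\rceil$ counters. The main theorem of Cormode and Muthukrishnan [3, Theorem 1] says that the resulting estimate of $a_i$ is never too small, and is too large by more than $\varepsilon\|\boldsymbol a\|_1$ with probability at most $\delta$.

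Their proof is already short. Every later proof of the full statement that we know, including those in [1,2,7], has the same four steps:

- write the error of one row as a weighted sum of indicator variables;
- bound its mean by linearity of expectation;
- turn the mean into a failure probability by the Markov inequality;
- amplify, using the independence of the row errors.

We replace these steps by one observation. *Fixed items, one per row, rarely all collide with the query; but when the estimate is bad, random items do so with probability at least $\varepsilon^d$.* This has three advantages:

1. the only probabilistic tools are conditioning and multiplying the probabilities of independent events;
2. all rows are treated at once, with no intermediate bound on the error of a single row;
3. the randomness of the hash functions is applied only to $d$ fixed pairs of items.

The saving is in steps and machinery. In length the margin is small, since either proof fits in a paragraph.

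The device of adding a random sample and estimating one probability in two ways comes from the proof of the Chernoff bound by Impagliazzo and Kabanets [5]. We have not seen it applied to this theorem.

Sections 2 and 3 fix the model and recall the sketch. Section 4.1 proves the main theorem, and the rest of Section 4 reuses the proof for the other queries of [3]. Section 5 compares it with earlier arguments, and Section 6 concludes.

## 2. Preliminaries

The vector $\boldsymbol a$ starts at zero, and an update $(k,c)$ adds the real number $c$ to $a_k$. Updates may have either sign. In the *non-negative case* all entries are at least zero when the query is asked; in the *general case* they are arbitrary. The *weight* of item $k$ is $|a_k|$, so the total weight is $\|\boldsymbol a\|_1$.

There are three queries:

- a *point query* asks for $a_i$;
- an *inner product query* asks for $\boldsymbol a\odot\boldsymbol b=\sum_k a_kb_k$;
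- a *range query* asks for $a[l,r]=a_l+\cdots+a_r$.

As in [3], the stream and the query do not depend on the hash functions. Throughout, $\varepsilon>0$ and $0<\delta<1$.

## 3. Count-min sketches

### 3.1. Data structure

Put $w=\lceil e/\varepsilon\rceil$ and $d=\lceil\ln(1/\delta)\rceil$. The sketch consists of a $d\times w$ array $\mathit{count}$, initially zero, and functions

$$h_1,\ldots,h_d:\{1,\ldots,n\}\to\{1,\ldots,w\},$$

drawn independently from a pairwise independent family.

Say that $k$ *collides with $i$ in row $j$* if $k\ne i$ and $h_j(k)=h_j(i)$. For fixed $i$, $j$ and $k$, this has probability at most $1/w$. No other property of the family is needed.

### 3.2. Update procedure

An update $(k,c)$ adds $c$ to $\mathit{count}[j,h_j(k)]$ for each $j$. Thus

$$\mathit{count}[j,h_j(i)]=a_i+\sum_{k\text{ collides with }i\text{ in row }j}a_k. \tag{1}$$

## 4. Approximate query answering

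The estimators and theorems in this section are those of [3], with the same numbering.

### 4.1. Point query

*Estimation procedure.* In the non-negative case, return $\hat a_i=\min_j\mathit{count}[j,h_j(i)]$.

**Theorem 1.** *Let $\boldsymbol a$ be non-negative. Then $a_i\le\hat a_i$ always, and with probability at least $1-\delta$,*

$$\hat a_i\le a_i+\varepsilon\|\boldsymbol a\|_1.$$

**Proof.** The first claim is immediate from (1). The second is trivial if $\boldsymbol a=\boldsymbol 0$. Otherwise draw items $k_1,\ldots,k_d$ with probability proportional to weight, independently of each other and of the hash functions. Let $C$ be the event that, for every $j$, item $k_j$ collides with $i$ in row $j$.

*Fix the items.* The $d$ independent hash functions each produce their collision with probability at most $1/w$. So $C$ has probability at most $w^{-d}$.

*Fix instead any hash functions for which the second claim fails.* By (1), more than an $\varepsilon$ fraction of the weight collides with $i$ in every row. So $C$ has probability at least $\varepsilon^d$.

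Therefore

$$\varepsilon^d\,\Pr[\text{failure}]\ \le\ \Pr[C]\ \le\ w^{-d}, \tag{2}$$

and $\Pr[\text{failure}]\le(\varepsilon w)^{-d}\le e^{-d}\le\delta$. $\square$

This is the whole proof of the main theorem. The items $k_j$ exist only in the analysis, so the algorithm and its costs are unchanged.

*Estimation procedure for the general case.* Return $\hat a_i=\operatorname{median}_j\mathit{count}[j,h_j(i)]$. For even $d$, any value between the two middle counters will do.

**Theorem 2.** *For any real vector $\boldsymbol a$, with probability at least $1-\delta^{1/4}$,*

$$|\hat a_i-a_i|\le3\varepsilon\|\boldsymbol a\|_1.$$

**Proof.** Assume $\boldsymbol a\neq\boldsymbol 0$. Call a row *bad* if more than a $3\varepsilon$ fraction of the weight collides with $i$ in it. By (1) and the triangle inequality, the counter of $i$ in any other row is within $3\varepsilon\|\boldsymbol a\|_1$ of $a_i$. So the median can fail only if some $m=\lceil d/2\rceil$ rows are all bad.

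For a given set of $m$ rows, draw one item for each and argue as for (2):

$$(3\varepsilon)^m\Pr[\text{these rows are all bad}]\le w^{-m}.$$

There are at most $2^d$ such sets. Since $(4/3)^2<e$, the usual union bound for medians gives

$$\Pr[\text{failure}]\le2^d(3e)^{-m}\le\Big(\frac4{3e}\Big)^{d/2}\le e^{-d/4}\le\delta^{1/4}.\qquad\square$$

### 4.2. Inner product query

*Estimation procedure.* Sketch $\boldsymbol a$ and $\boldsymbol b$ with the same hash functions, and return

$$\widehat{\boldsymbol a\odot\boldsymbol b}=\min_j\sum_{s=1}^w\mathit{count}_{\boldsymbol a}[j,s]\,\mathit{count}_{\boldsymbol b}[j,s].$$

**Theorem 3.** *Let $\boldsymbol a,\boldsymbol b$ be non-negative. Then $\boldsymbol a\odot\boldsymbol b\le\widehat{\boldsymbol a\odot\boldsymbol b}$ always, and with probability at least $1-\delta$,*

$$\widehat{\boldsymbol a\odot\boldsymbol b}\le\boldsymbol a\odot\boldsymbol b+\varepsilon\|\boldsymbol a\|_1\|\boldsymbol b\|_1.$$

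**Proof.** The sum for row $j$ equals $\boldsymbol a\odot\boldsymbol b$ plus the sum of $a_pb_q$ over the ordered pairs $(p,q)$ that collide in that row. This proves the first claim, and also the second if either vector is zero.

Otherwise draw one pair per row independently, choosing $(p,q)$ with probability $a_pb_q/(\|\boldsymbol a\|_1\|\boldsymbol b\|_1)$. Let $C$ be the event that every pair collides in its row. For fixed pairs, $C$ has probability at most $w^{-d}$. For fixed hash functions on which the second claim fails, each pair collides with probability more than $\varepsilon$. So (2) holds, and the failure probability is at most $\delta$. $\square$

### 4.3. Range query

Take $n=2^L$ with $L\ge1$, padding with zeros if necessary. For $0\le y<L$, the *dyadic ranges of level $y$* are the intervals $[x2^y+1,(x+1)2^y]$ in $[1,n]$, with $x$ an integer.

The maximal dyadic ranges inside $[l,r]$ partition it into $m\le2L$ *pieces*. Indeed, the top level has only two ranges. At a lower level, the ranges inside $[l,r]$ are consecutive, and all but the first and last have their parent inside $[l,r]$.

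*Estimation procedure.* Keep an independent sketch for each level, whose items are the ranges of that level and whose entries are their sums. Return the sum $\hat a[l,r]$ of the point estimates of the pieces.

**Theorem 4.** *Let $\boldsymbol a$ be non-negative and $n=2^L$ with $L\ge1$. Then $a[l,r]\le\hat a[l,r]$ always, and with probability at least $1-\delta$,*

$$\hat a[l,r]\le a[l,r]+2\varepsilon L\|\boldsymbol a\|_1.$$

**Proof.** By (1) no piece is underestimated, which gives the first claim. For the second, assume $\boldsymbol a\ne\boldsymbol 0$ and note that every level has total weight $\|\boldsymbol a\|_1$. Independently for each $j$, draw a piece uniformly, and then a range of the same level with probability proportional to weight. Let $C$ be the event that, for every $j$, the $j$th pair collides in row $j$ of its level's sketch.

For fixed pairs, $C$ involves $d$ independent hash functions and has probability at most $w^{-d}$. Now fix hash functions on which the second claim fails, and any $j$. Each piece's estimate is at most its counter in row $j$. Hence the weights colliding with the $m$ pieces in row $j$ add up to more than $2\varepsilon L\|\boldsymbol a\|_1\ge\varepsilon m\|\boldsymbol a\|_1$, and the $j$th pair collides with probability more than $\varepsilon$. So (2) holds, and the failure probability is at most $\delta$. $\square$

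## 5. Comparison of proof techniques

The most compact earlier proof of Theorem 1 that we know is the form of the original argument given by Ben Mazziane, Alouf and Neglia [2, Section 2.2]. In our notation, the error of row $j$ is

$$X_j=\sum_{k\ne i}a_k\mathbf 1[h_j(k)=h_j(i)].$$

Linearity gives $\mathsf E X_j\le\|\boldsymbol a\|_1/w$. The Markov inequality then gives $\Pr[X_j>\varepsilon\|\boldsymbol a\|_1]\le1/(\varepsilon w)$, and independence of the $X_j$ raises this to the power $d$.

There is also a pigeonhole argument, used by Estan and Varghese [4] for multistage filters. The other items can put more than an $\varepsilon$ fraction of the weight into at most $1/\varepsilon$ counters of a row, and $i$ is unlikely to land in one of them. This needs $h_j(i)$ to be independent of the other hash values taken together. Pairwise independence does not ensure that, so the argument does not prove Theorem 1 at full strength.

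**Table 1.** What each argument uses for non-negative point queries.

| Argument | Within a row | Across rows | Intermediate bounds | Tail inequality |
|---|---|---|---|---|
| Heavy counters [4] | Full independence | Independent row errors | Number of heavy counters; row failure probability | None |
| Row means [1–3,7] | Collision probability $\le1/w$ | Independent row errors | Mean row error; row failure probability | Markov |
| Section 4.1 | Collision probability $\le1/w$ | Independence of $d$ fixed collisions | $\Pr[C]$ | None |

Like the Markov inequality, (2) is an averaging argument. In the language of expectations, $\Pr[C]=\mathsf E[X_1\cdots X_d]/\|\boldsymbol a\|_1^d$, and (2) amounts to a first moment bound on this product. Sampling removes the need to form the product, expand it, or take its mean. Tail bounds obtained from products appear in Schmidt, Siegel and Srinivasan [8], and a counting version in Linial and Luria [6]. The sampling version of Impagliazzo and Kabanets [5] draws a random subset of the variables in a sum, whereas we draw one item for each row.

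The amplification step has been removed, and its hypothesis can be dropped with it. Suppose that $h_j(k)=g(j,k)$ for a single $2d$-wise independent function $g$ with uniform values in $\{1,\ldots,w\}$. Each row error may depend on $n$ values of $g$, so there is no longer any justification for multiplying the failure probabilities of the rows. But for fixed items, $C$ is either impossible or consists of $d$ equalities between the values of $g$ at $2d$ distinct arguments. Its probability is still at most $w^{-d}$, so (2) and Theorem 1 continue to hold.

## 6. Conclusions

The point query guarantee for non-negative vectors follows, with its original constants, from two bounds on the probability of one collision event. Changing what is sampled gives the inner product and range bounds for non-negative vectors, and a union bound handles signed point queries. The statements are unchanged, so these proofs can be substituted wherever those guarantees are used, including the quantile and heavy hitter applications of [3].
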